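# Learning Ramsey Taxes from Demand Feedback: Square-Root and Dimension-Free Regret against Adversarial Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive welfare maximization is an online learning problem in which a planner posts taxes and observes purchases. The objective is revenue plus a multiple of consumer surplus, which is never observed. For concave welfare that gives weight to surplus, $\tilde O(\sqrt T)$ regret over $T$ rounds was known only for one good and a fixed population. We show that this rate holds for every fixed number $k$ of goods, even when an adversary changes the population in each round. We then determine the best guarantee that is uniform in $k$: the minimax regret per good is $\Theta(T^{3/4})$ whenever $k\ge T^{1/4}$. The optimal algorithm explores a single direction, by rescaling all taxes together. It is also optimal under strong concavity and smoothness. With both, and an optimum away from the tax cap, the total regret is $\Theta(k\sqrt T)$, the same order as for $k$ unrelated goods. The results include multi-product pricing as a special case.

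## 1 Introduction

We study adaptive welfare maximization (Cesa-Bianchi, Colomboni, and Kasy, 2025) in its many-good form, an online version of the commodity tax problem of Ramsey (1927). There are $k$ goods, a set of tax vectors $K=[0,1]^k$, and a known weight $\lambda\in[0,1)$.

An *individual* has an upper semicontinuous utility $U\colon[0,1]^k\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. Facing taxes $x$, the individual buys a bundle $y(x)$ and obtains surplus $v(x)$, where
$$
y(x)\in\arg\max_y\{U(y)-\langle x,y\rangle\},\qquad v(x)=\max_y\{U(y)-\langle x,y\rangle\}-\max_yU(y).
$$
Ties are broken by any measurable rule. A *population* is a distribution over individuals. Its mean demand, mean surplus, and welfare are
$$
G(x)=\mathbb E[y(x)],\qquad V(x)=\mathbb E[v(x)],\qquad W(x)=\langle x,G(x)\rangle+\lambda V(x).
$$
For $\lambda=0$, welfare is the revenue of a seller who posts prices $x$.

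In round $t=1,\dots,T$, the environment picks a population with welfare $W_t$, and the learner simultaneously posts $x_t\in K$. A fresh individual is drawn, and the learner sees only the purchased bundle $y_t$. In *stochastic* environments the population is fixed. In *adversarial* environments it may depend on all earlier rounds. Performance is measured by
$$
\mathsf{Reg}_T(x^*)=\mathbb E\Big[\sum_{t=1}^T\big(W_t(x^*)-W_t(x_t)\big)\Big],\qquad \mathsf{Reg}_T=\sup_{x^*\in K}\mathsf{Reg}_T(x^*).
$$
We write $\mathsf{Reg}^\circ_T$ for the supremum over $K^\circ=[0,3/4]^k$. Welfare has scale $k$, so we often report the regret per good.

For one good with binary purchases, Cesa-Bianchi et al. (2025) prove that the minimax regret is $\tilde\Theta(T^{2/3})$. The obstacle is that surplus is an integral of demand, so comparing two good taxes may require posting the poor taxes between them. Concavity of $W$ removes this obstacle, and they obtain $\tilde\Theta(\sqrt T)$ in stochastic environments. Their algorithm permanently discards intervals, which relies on a fixed population and on the order of the real line. They also sketch an extension to many goods, without a regret bound.

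This leaves two questions open for concave welfare. Does the $\sqrt T$ rate survive an adversary? What does it cost to learn many interacting taxes?

**Table 1.** Regret per good. Our upper bounds hold in adversarial environments, and our lower bounds hold already in stochastic ones. The last two rows concern $\mathsf{Reg}_T^\circ$. Parameter ranges are given in Theorems 6 and 8.

| Welfare | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Concave, $k=1$, stochastic | Cesa-Bianchi et al. (2025) | $\tilde O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Concave | **Theorem 4** | $O(k^{5/2}\sqrt T\log(kT))$ | see next row |
| Concave | **Theorems 6, 8** | $O(T^{3/4})$ | $\Omega(k\sqrt T\wedge T^{3/4})$ |
| $\alpha$-strongly concave | **Theorems 6, 8** | $O(\alpha^{-1/3}T^{2/3})$ | $\Omega(k\sqrt T\wedge\alpha^{-1/3}T^{2/3})$ |
| Concave, $\beta$-smooth | **Theorems 6, 8** | $O(\beta^{1/3}T^{2/3})$ | $\Omega(k\sqrt T\wedge\beta^{1/3}T^{2/3})$ |
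| $\alpha$-strongly concave, $\beta$-smooth | **Theorems 6, 8** | $O(\sqrt{\beta T/\alpha})$ | $\Omega(k\sqrt T\wedge\sqrt{\beta T/\alpha})$ |

**Contributions of this paper.** We answer these questions with three results, summarized in Table 1.

The first is that $\tilde O(\sqrt T)$ regret is attainable against adversaries for every fixed $k$. We use each round to compare two tax vectors, and we select the comparison by solving a convex program.

The second is a bound per good that does not depend on $k$. Utility maximization makes cross-price effects symmetric. As a result, the response of demand to one common rescaling of all taxes reveals the whole gradient of welfare. Gradient ascent with this estimator has regret $O(k\Psi)$, where
$$
\Psi=\min\Big\{T^{3/4},\ \alpha^{-1/3}T^{2/3},\ \beta^{1/3}T^{2/3},\ \sqrt{\beta T/\alpha}\Big\}.\tag{1}
$$
Bandit convex optimization applies directly when $\lambda=0$, but its regret per good grows polynomially with $k$. We show that without symmetry no dimension-free bound exists, even for affine demand.

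The third is a lower bound of $\Omega(k\min\{k\sqrt T,\Psi\})$ for all algorithms. Thus (1) is the optimal dimension-free rate, including its dependence on $\alpha$ and $\beta$. Appendix A discusses further related work.

## 2 Preliminaries

This section collects the properties of the model and the one geometric result that we import.

**Notation.** Norms are Euclidean, $e_i$ is the $i$-th basis vector, $\mathbf 1=\sum_ie_i$, and $a\wedge b=\min\{a,b\}$. A function $W$ is $\alpha$-strongly concave if $W+\frac\alpha2\|\cdot\|^2$ is concave. It is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We allow $\alpha=0$ and $\beta=\infty$, the latter meaning no smoothness assumption. Throughout, $T\ge2$ and every $W_t$ is concave on $K$.

The letter $\Xi$ denotes a random variable with density $\varphi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. It satisfies $\mathbb E[\Xi]=0$ and $\mathbb E[\tan^2(\pi\Xi/2)]=1$.

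### 2.1 Basic Properties of Demand

Each $v$ is convex and $\sqrt k$-Lipschitz, and $-y(x)$ is a subgradient of $v$ at $x$. Hence $V$ is convex and Lipschitz with subgradient $-G(x)$. Restricting $V$ to a segment gives
$$
V(x)-V(x')=-\int_0^1\big\langle x-x',\,G(x'+s(x-x'))\big\rangle\,ds.\tag{2}
$$
In particular, $W(0)=0$ and $|W|\le k$ on $K$.

### 2.2 Examples

**One indivisible good.** Let $k=1$, let $U(0)=0$, let $U(1)$ be the willingness to pay, and let $U=-\infty$ elsewhere. This is the baseline model of Cesa-Bianchi et al. (2025), up to an additive constant in $W$.

**Linear demand.** Quadratic utilities with interior choices give $G(x)=b-Bx$, where $B$ is symmetric positive definite. Then $W(x)=(1-\lambda)\langle b,x\rangle-(1-\lambda/2)x^\top Bx$ is smooth and strongly concave. The adversary may change $b$ and $B$ in every round.

### 2.3 Exploratory Distributions for Convex Functions

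The following is the exploration theorem of Lattimore (2020), specialized to a cube.

**Lemma 1** (Lattimore, 2020). *There is a universal constant $C$ with the following property. Let $L\ge2$ be an integer. Let $f$ be a finitely supported random function whose realizations map $[-1,1]^k$ to $[0,1]$ and are $L$-Lipschitz and $1/(Lk)$-strongly convex. Then some probability measure $\rho$ on $[-1,1]^k$ satisfies*
$$
\int\mathbb E[f(x)]\,d\rho(x)-\mathbb E[\min f]\le\frac CL+\sqrt{Ck^4\log(Lk)\int\operatorname{Var}[f(x)]\,d\rho(x)}.
$$

## 3 Estimating Welfare from Demand

This section builds the two one-round experiments on which our algorithms rest.

### 3.1 Comparison along a Segment

For a welfare function $W$, define the normalized loss $f=\frac12-\frac W{2k}$. It lies in the class $\mathcal F$ of convex functions from $K$ to $[0,1]$.

To *compare* a pair $e=(x,x')$, do one of the following, each with probability $1/3$, where $y$ is the observed bundle:

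- Post $x$ and set $R=\langle x,y\rangle$.
- Post $x'$ and set $R=-\langle x',y\rangle$.
- Post a uniform point of the segment $[x',x]$ and set $R=-\lambda\langle x-x',y\rangle$.

Then draw a bit $Z$ with mean $\frac12-\frac R{2k}$. Estimating a welfare difference from the two endpoints and the interval between them follows Cesa-Bianchi et al. (2025).

**Lemma 2.** *The bit has law $P_f(\cdot\mid e)$ given by $P_f(1\mid e)=\frac12+\frac13(f(x)-f(x'))$. The expected loss of the posted point is at most $\ell_f(e)=\frac12(f(x)+f(x'))$.*

*Proof.* We have $|R|\le k$, and (2) gives $\mathbb E[R]=(W(x)-W(x'))/3$. This proves the first claim. By convexity, the average of $f$ over the segment is at most $\ell_f(e)$, which proves the second. ∎

### 3.2 Rescaling along a Ray

If $V$ is twice differentiable, the Jacobian of $G=-\nabla V$ is symmetric, and so
$$
\nabla W(x)=(1-\lambda)G(x)+\frac{d}{ds}G(sx)\Big|_{s=1}.
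$$
This identity underlies the classical Ramsey rule (Ramsey, 1927; Mirrlees, 1976). We turn it into an estimator that needs no differentiability.

Fix $\delta\in(0,1/4]$. In the *one-sided mode*, let $\bar s=1-\delta$ and $D=K$. In the *centered mode*, let $\bar s=1$ and $D=K^\circ$. Given $w\in D$, draw $S=\bar s+\delta\Xi$, post $Sw\in K$, observe $y$, and form
$$
g=S\Big(\frac{\pi S}{\delta}\tan\frac{\pi\Xi}{2}-1-\lambda\Big)\,y.\tag{3}
$$
The expected welfare of this experiment is $\widetilde W(w)=\mathbb E[W(Sw)]$.

**Lemma 3.** *Let $W$ be $\alpha$-strongly concave and $\beta$-smooth. Then:*

*(a) $\mathbb E[g]=\nabla\widetilde W(w)$ for Lebesgue almost every $w\in D$.*

*(b) $\mathbb E\|g\|^2\le31k/\delta^2$.*

*(c) $\widetilde W$ is $(\alpha/2)$-strongly concave on $D$.*

*(d) $W-\widetilde W\le kb$ on $D$, where $b=\delta$ in the one-sided mode and $b=\beta\delta^2$ in the centered mode.*

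The proof is in Appendix B. The null set in (a) is needed because individuals may be indifferent between bundles along an entire ray.

## 4 Few Goods

This section shows that adversarial populations do not change the $\sqrt T$ rate.

### 4.1 Proposed Algorithm

Let $K'=[\frac1{4T},1-\frac1{4T}]^k$. Every $f\in\mathcal F$ is $4T$-Lipschitz on $K'$, since a ball of radius $1/(4T)$ around any point of $K'$ lies in $K$. Fix a $1/(4T^2)$-net $\mathcal A\subset K'$ with $\log|\mathcal A|=O(k\log(kT))$.

The algorithm keeps a distribution $q$ with full support on $\mathcal A$. In each round it chooses a distribution $p$ on pairs $e\in\mathcal A^2$, together with an update rule. The rule is encoded by numbers $m(e,z,a)$, for $z\in\{0,1\}$ and $a\in\mathcal A$, that satisfy
$$
\sum_am(e,z,a)=p(e),\qquad m(e,z,a)\ge\tfrac12\,p(e)\,q(a).\tag{4}
$$
For a learning rate $\eta>0$, define
$$
\Lambda(p,m;f,a)=\sum_ep(e)\ell_f(e)-f(a)+\frac1\eta\sum_{e,z}P_f(z\mid e)\,p(e)\log\frac{p(e)q(a)}{m(e,z,a)},
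$$
where terms with $p(e)=0$ are zero. Under (4) the logarithm lies in $[\log q(a),\log2]$. Hence $\Lambda$ is continuous on the compact feasible set. It is also convex in $(p,m)$, by convexity of relative entropy. Let
$$
\mathsf{OPT}_q=\min_{(p,m)\text{ satisfying (4)}}\ \sup_{f\in\mathcal F,\,a\in\mathcal A}\Lambda(p,m;f,a).\tag{5}
$$

**Algorithm 1.** Let $q_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:

1. Compute a minimizer $(p_t,m_t)$ of (5) with $q=q_t$.
2. Draw a pair $E_t\sim p_t$ and compare it as in Section 3.1, obtaining $Z_t$.
3. Set $q_{t+1}(a)=m_t(E_t,Z_t,a)/p_t(E_t)$.

**Remark 1.** Program (5) is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), written in terms of the updated weights as in Xu and Zeevi (2023). Tsuchiya, Ito, and Honda (2024) restrict such a program to distributions that dominate $q/2$, and bound its value using an equal mixture with $q$. They apply this device to the sampling distribution. We apply it to the updated weights, where it keeps the objective finite.

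### 4.2 Regret Bound and Analysis

**Theorem 4.** *In adversarial environments with concave welfare, Algorithm 1 with a suitable $\eta$ achieves*
$$
\mathsf{Reg}_T=O\big(k^{7/2}\sqrt T\log(kT)\big).
$$

For $k=1$ this is $O(\sqrt T\log T)$, within a logarithm of the stochastic lower bound of Cesa-Bianchi et al. (2025). The theorem rests on the following bound, proved in Appendix C.

**Lemma 5.** *There is $\Gamma=O(k^4\log(kT))$ such that $\mathsf{OPT}_q\le2\sqrt\Gamma/T+\frac94\eta\Gamma$ for every $q$ with full support and every $\eta>0$.*

*Proof of Theorem 4.* Fix $x^*\in K$. Let $a\in\mathcal A$ be closest to the point $(1-\frac1{2T})x^*+\frac1{4T}\mathbf 1\in K'$. Convexity and the Lipschitz bound give $f(a)\le f(x^*)+2/T$ for all $f\in\mathcal F$.

Let $f_t=\frac12-\frac{W_t}{2k}$. By Lemma 2 and the definition of the update,
$$
\mathbb E[f_t(x_t)-f_t(a)]\le\mathbb E[\mathsf{OPT}_{q_t}]+\frac1\eta\,\mathbb E\Big[\log\frac{q_{t+1}(a)}{q_t(a)}\Big].
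$$
Summing over $t$ and applying Lemma 5 yields
$$
\frac{\mathsf{Reg}_T(x^*)}{2k}\le2+2\sqrt\Gamma+\frac94\eta\Gamma T+\frac{\log|\mathcal A|}\eta.
$$
Take $\eta=\sqrt{\log|\mathcal A|/(\Gamma T)}$. ∎

## 5 Many Goods

This section removes the dependence on $k$ from the regret per good.

### 5.1 Proposed Algorithm

We run projected gradient ascent (Zinkevich, 2003; Hazan, Agarwal, and Kale, 2007) with the estimator (3). A random perturbation keeps the iterates out of the null set in Lemma 3(a). Each round takes $O(k)$ time.

**Algorithm 2.** The inputs are a mode, widths $\delta_t\in(0,1/4]$, and step sizes $\eta_t>0$. Set $\bar w_1=0$ and $\theta_1=1$. For $t=1,2,\dots$:

1. Draw $\zeta_t$ uniformly from $D$ and set $w_t=(1-\theta_t)\bar w_t+\theta_t\zeta_t$.
2. Run the experiment of Section 3.2 at $w_t$ with width $\delta_t$, obtaining $g_t$.
3. Let $\bar w_{t+1}$ be the projection of $w_t+\eta_tg_t$ onto $D$, and set $\theta_{t+1}=1\wedge\eta_t^2$.

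### 5.2 Regret Bounds and Analysis

**Theorem 6.** *Let $\alpha\in[0,1]$ and $\beta\in[1,\infty]$. Consider adversarial environments in which every $W_t$ is $\alpha$-strongly concave and $\beta$-smooth. Algorithm 2 satisfies each of the following bounds that is finite, with universal constants.*

| Mode | $4\delta_t$ | $\eta_t$ | Guarantee |
|---|---|---|---|
| one-sided | $t^{-1/4}$ | $t^{-3/4}$ | $\mathsf{Reg}_T=O(kT^{3/4})$ |
| one-sided | $(1+\alpha t)^{-1/3}$ | $2/(1+\alpha t)$ | $\mathsf{Reg}_T=O(k\alpha^{-1/3}T^{2/3})$ |
| centered | $\beta^{-1/3}t^{-1/6}$ | $\beta^{-1/3}t^{-2/3}$ | $\mathsf{Reg}^\circ_T=O(k\beta^{1/3}T^{2/3})$ |
| centered | $(\beta(1+\alpha t))^{-1/4}$ | $2/(1+\alpha t)$ | $\mathsf{Reg}^\circ_T=O(k\sqrt{\beta T/\alpha})$ |

*In particular, the best of the four settings achieves $\mathsf{Reg}_T^\circ=O(k\Psi)$.*

For well-conditioned linear demand, the last row gives total regret $O(k\sqrt T)$, although $\Theta(k^2)$ unknown cross-price effects may change in every round. The centered mode uses $K^\circ$ because it needs room to raise all taxes.

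All four bounds follow from one inequality.

**Lemma 7.** *Let $b_t$ be the quantity $b$ of Lemma 3(d) at width $\delta_t$, and put $1/\eta_0=0$. For every $x^*\in D$,*
$$
\frac{\mathsf{Reg}_T(x^*)}k\le\sum_{t=1}^T\Big(b_t+\frac{16\eta_t}{\delta_t^2}\Big)+\frac12\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\frac\alpha2\Big)_+.
$$

*Proof.* Let $A_t=\|w_t-x^*\|^2\le k$. Convexity of the squared norm and nonexpansiveness of the projection give $A_{t+1}\le\|w_t+\eta_tg_t-x^*\|^2+\eta_t^2k$. Therefore
$$
\langle g_t,x^*-w_t\rangle\le\frac{A_t-A_{t+1}}{2\eta_t}+\frac{\eta_t}2\big(\|g_t\|^2+k\big).
$$
Given the earlier rounds and the current population, $w_t$ has a density. Lemma 3(a) thus applies almost surely. Since $\mathbb E[W_t(x_t)]=\mathbb E[\widetilde W_t(w_t)]$, Lemma 3 gives
$$
\begin{aligned}
\mathbb E[W_t(x^*)-W_t(x_t)]&\le kb_t+\mathbb E\Big[\langle g_t,x^*-w_t\rangle-\frac\alpha4A_t\Big]\\
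&\le kb_t+\frac{16k\eta_t}{\delta_t^2}+\mathbb E\Big[\frac{A_t-A_{t+1}}{2\eta_t}-\frac\alpha4A_t\Big].
\end{aligned}
$$
Sum over $t$ and collect the coefficient of each $A_t$. ∎

*Proof of Theorem 6.* In the four settings, $b_t+16\eta_t/\delta_t^2$ is at most a constant times $t^{-1/4}$, $(\alpha t)^{-1/3}$, $(\beta/t)^{1/3}$, and $\sqrt{\beta/(\alpha t)}$, respectively. The last term of Lemma 7 is at most $1/(2\eta_T)$ in the first and third settings. It equals $1/4$ in the other two. Summing proves the four bounds. ∎

## 6 Lower Bounds

This section shows that none of the four rates can be improved uniformly in $k$, and that they depend on utility maximization.

**Theorem 8.** *For each $\lambda\in[0,1)$ there is $c_\lambda>0$ with the following property. Let $k\ge2$, $0\le\alpha\le(1-\lambda)/200$, and $\beta\in[1,\infty]$. For every algorithm there is a stochastic environment, with $\alpha$-strongly concave and $\beta$-smooth welfare, in which*
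$$
\mathsf{Reg}_T\ge\mathsf{Reg}^\circ_T\ge c_\lambda\,k\min\{k\sqrt T,\Psi\}.
$$

Together with Theorem 6, this determines the minimax regret up to a constant whenever $k\ge\max\{2,\Psi/\sqrt T\}$. For fixed $\alpha>0$ and $\beta<\infty$ in this range, it gives $\Theta(k\sqrt T)$ for all $k\ge2$.

The idea is that mean demand only reveals an average of $\nabla W$ along a ray. A change to $W$ inside a thin slab is therefore hard to detect. We place the optimum inside such a slab, and add enough curvature across it to preserve concavity.

We use the noise vector
$$
\xi=\tfrac1{48}\big(\Xi_0\mathbf 1+(\Xi_1,\dots,\Xi_k)\big)\in[-\tfrac1{24},\tfrac1{24}]^k,
$$
where the $\Xi_i$ are independent copies of $\Xi$. The first lemma lets us prescribe the welfare function.

**Lemma 9.** *Let $F\colon\mathbb R^k\to\mathbb R$ be concave and twice continuously differentiable, with $F(0)=0$. Suppose that*
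$$
G(x)=(1-\lambda)\int_0^1s^{-\lambda}\nabla F(sx)\,ds\tag{6}
$$
*lies in $[\frac1{24},\frac{23}{24}]^k$ for all $x\in K$. Then some population has demand $y(x)=G(x)+\xi$ and welfare $(1-\lambda)F$ on $K$.*

Let $n=\lfloor k/2\rfloor$. For $j\le n$ and $\sigma\in\{-1,1\}^n$, define
$$
u_j=e_{2j-1}-e_{2j},\qquad d_j(x)=\langle u_j,x\rangle,\qquad N_\sigma(x)=|\{j:\sigma_jd_j(x)\le0\}|.
$$
The second lemma is a version of Assouad's method.

**Lemma 10.** *Suppose that in environment $\sigma$ the learner observes $y_t=G_\sigma(x_t)+\xi_t$, where the $\xi_t$ are independent copies of $\xi$. Suppose also that, for all $\sigma$, $j$, and $x\in K$, flipping $\sigma_j$ changes $G_\sigma(x)$ by a vector $\epsilon_0\mathbf 1+\epsilon_1u_j$ with $\epsilon_0^2+2\epsilon_1^2\le10^{-5}/T$. Then for every algorithm some $\sigma$ satisfies $\mathbb E_\sigma[\sum_tN_\sigma(x_t)]\ge nT/4$.*

We now define the hard family. For $\Delta\in(0,10^{-5}]$, set
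$$
\gamma=\max\Big\{6\Delta,\frac\alpha{1-\lambda}\Big\},\qquad\delta=\max\Big\{1000\Delta,\sqrt{32\Delta/\beta}\Big\},\qquad\tau=\sqrt{6\Delta/\gamma}.
$$
Then $\gamma\le1/200$, $\delta\le1/6$, and $\tau\le1$. Write $r(x)=\langle\mathbf 1,x\rangle/k$, $x^\perp=x-r(x)\mathbf 1$, and $\omega(x)=(r(x)-\frac23)/\delta$. With $\psi(z)=(1-z^2)_+^3$, let
$$
\begin{aligned}
B_j(x)&=\Delta\,\psi(\omega(x))\sin(d_j(x)/\tau),\\
F_\sigma(x)&=c_0-\frac k4\Big(r(x)-\frac23\Big)^2-12k\Delta\sqrt{1+\omega(x)^2}-\gamma\|x^\perp\|^2+\sum_{j=1}^n\sigma_jB_j(x),
\end{aligned}
$$
where $c_0$ is chosen so that $F_\sigma(0)=0$. Let $G_\sigma$ be given by (6) with $F=F_\sigma$.

**Lemma 11.** *Under the assumptions of Theorem 8, the following hold for every $\sigma$.*

*(a) $(1-\lambda)F_\sigma$ is $\alpha$-strongly concave and $\beta$-smooth on $\mathbb R^k$.*

*(b) $G_\sigma(x)\in[\frac1{24},\frac38]^k$ for all $x\in K$.*

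*(c) Some $x_\sigma^*\in K^\circ$ satisfies $F_\sigma(x_\sigma^*)-F_\sigma(x)\ge\Delta N_\sigma(x)/13$ for all $x\in K$.*

*(d) For $x\in K$, flipping $\sigma_j$ changes $G_\sigma(x)$ by $\epsilon_0\mathbf 1+\epsilon_1u_j$, with $|\epsilon_0|\le16\Delta/k$ and $|\epsilon_1|\le8\Delta\delta/\tau$.*

Lemmas 9–11 are proved in Appendix D.

*Proof of Theorem 8.* By Lemma 9 and Lemma 11(a, b), each $(1-\lambda)F_\sigma$ is the welfare of an admissible population. We have $(\Delta\delta/\tau)^2=\gamma\Delta\delta^2/6$. Lemma 11(d) and the definitions of $\gamma$ and $\delta$ therefore give
$$
\epsilon_0^2+2\epsilon_1^2\le C_\lambda\max\Big\{\frac{\Delta^2}{k^2},\ \Delta^4,\ \alpha\Delta^3,\ \frac{\Delta^3}\beta,\ \frac{\alpha\Delta^2}\beta\Big\},
$$
where $C_\lambda$ depends only on $\lambda$.

Take $\Delta=c\min\{k\sqrt T,\Psi\}/T$ with $c\le10^{-5}$. Then $\Delta\le c$, and each term in the maximum is at most $c^2/T$. For $c$ small enough in terms of $\lambda$, Lemma 10 applies. By Lemma 11(c), some $\sigma$ then satisfies
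$$
\mathsf{Reg}_T(x_\sigma^*)\ge(1-\lambda)\Delta nT/52.
$$
Since $n\ge k/3$, the theorem follows. ∎

For $\lambda=0$, the objective $\langle x,G(x)\rangle$ makes sense even if demand does not come from utility maximization. Theorem 6 fails in that larger model.

**Proposition 12.** *Let $\lambda=0$ and $k\ge64\sqrt T$, and allow arbitrary demand in $[0,1]^k$. For every algorithm there is a stochastic environment with affine mean demand, whose revenue is $0.7$-strongly concave and $0.9$-smooth, in which $\mathsf{Reg}_T^\circ=\Omega(kT)$.*

The proof is in Appendix D.4.

## 7 Concluding Remarks

With concave welfare, the minimax regret per good is $\tilde\Theta(\sqrt T)$ for a fixed number of goods and $\Theta(T^{3/4})$ for many goods. Both rates are the same in stochastic and adversarial environments. With smoothness and strong concavity, rescaling all taxes together is enough to learn at the one-good rate.

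Some questions remain. For merely concave welfare and $1\ll k\ll T^{1/4}$, our bounds do not match in $k$: the coefficients of $\sqrt T$ are $k$ and $k^{5/2}\log(kT)$. Algorithm 1 solves programs of size $(kT)^{O(k)}$. Our smooth rates do not cover optima at the tax cap, and the faster rates assume that $\alpha$ or $\beta$ is known.

## A Additional Related Work

**Bandit convex optimization.** The information-theoretic route to $\sqrt T$ regret is due to Bubeck et al. (2015), and Lemma 1 comes from that line of work. Those results assume that the loss is observed. Lemma 2 instead yields a utility-based dueling bandit in the sense of Ailon et al. (2014).

The four exponents in (1) are familiar from one-point gradient methods (Flaxman et al., 2005; Agarwal et al., 2010; Saha and Tewari, 2011; Hazan and Levy, 2014). There they carry polynomial factors in the dimension, and some such factor is unavoidable (Shamir, 2013). Hu et al. (2016) prove lower bounds for algorithms restricted to a biased gradient oracle. Theorem 8 places no restriction on the algorithm.

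**Pricing.** Kleinberg and Leighton (2003) establish the basic regret rates for one product. Keskin and Zeevi (2014) treat fixed linear demand for several products. Mueller et al. (2019) allow linear demand to change, and avoid dependence on the number of products by assuming low rank. We assume utility maximization instead, and need neither linearity nor low rank. Roth et al. (2017) learn prices that maximize buyers' utility minus production cost. Payments cancel in that objective, whereas they do not cancel here because $\lambda<1$.

## B Deferred Proof for Estimating Welfare (Lemma 3)

Let $\kappa(s)=\varphi((s-\bar s)/\delta)/\delta$ be the density of $S$. It vanishes at both ends of its support, and $\kappa'(S)/\kappa(S)=-(\pi/\delta)\tan(\pi\Xi/2)$.

**(a)** By (2), the map $s\mapsto V(sw)$ is Lipschitz, with derivative $-\langle w,G(sw)\rangle$ almost everywhere. Integration by parts gives, for every $w\in D$,
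$$
\widetilde W(w)=\int\kappa(s)\Big(\lambda V(sw)-s\frac d{ds}V(sw)\Big)ds=\int\big((1+\lambda)\kappa(s)+s\kappa'(s)\big)V(sw)\,ds.
$$
The convex function $V$ is differentiable outside a null set. By Fubini's theorem, almost every $w$ is such that $V$ is differentiable at $sw$ for almost every $s$. At these points $\nabla V(sw)=-G(sw)$. Since $V$ is Lipschitz, dominated convergence gives
$$
\nabla\widetilde W(w)=-\int s\big((1+\lambda)\kappa(s)+s\kappa'(s)\big)G(sw)\,ds.
$$
This equals $\mathbb E[g]$, because $\mathbb E[y\mid S]=G(Sw)$.

**(b)** We have $S\le5/4$ and $\|y\|^2\le k$. The scalar factor in (3) has $L^2$ norm at most $\frac{25\pi}{16\delta}+\frac52$, which is at most $\sqrt{31}/\delta$ for $\delta\le1/4$.

**(c)** The map $w\mapsto W(Sw)$ is $\alpha S^2$-strongly concave, and $\mathbb E[S^2]\ge\bar s^2\ge1/2$.

**(d)** In the one-sided mode, $S\le1$ and $W(0)=0$, so concavity gives $W(Sw)\ge SW(w)$. Hence $W(w)-\widetilde W(w)\le\delta W(w)\le\delta k$. In the centered mode, smoothness gives
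$$
W(Sw)\ge W(w)+(S-1)\langle\nabla W(w),w\rangle-\tfrac\beta2\delta^2k,
$$
and the linear term has mean zero. ∎

## C Deferred Proof for Few Goods (Lemma 5)

**Step 1. Moving Lemma 1 to the net.** We claim that, for some $\Gamma=O(k^4\log(kT))$, every finitely supported random $h\in\mathcal F$ admits a distribution $\rho$ on $\mathcal A$ with
$$
\sum_x\rho(x)\mathbb E[h(x)]-\mathbb E\big[\min_{\mathcal A}h\big]\le\sqrt\Gamma\Big(\frac1T+\varsigma\Big),\qquad\varsigma^2=\sum_x\rho(x)\operatorname{Var}[h(x)].\tag{7}
$$
Let $\iota$ be the map that rescales and translates $[-1,1]^k$ onto $K'$, and let $L=2T$. The function $w\mapsto\frac12h(\iota(w))+\frac{\|w\|^2}{2Lk}$ takes values in $[0,1]$, is $L$-Lipschitz, and is $1/(Lk)$-strongly convex. Apply Lemma 1 to it. The quadratic term is at most $1/(2L)$ and does not affect variances.

Now map the resulting measure to $K'$ and round each point to $\mathcal A$. Rounding changes each value of $h$ by at most $1/T$, so it changes $\varsigma$ by at most $2/T$. Finally, $\min_{\mathcal A}h\ge\min_{K'}h$. This proves (7).

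**Step 2. Exchanging minimum and supremum.** Let $\nu$ range over finitely supported laws of $(f,a)\in\mathcal F\times\mathcal A$. The average $\mathbb E_\nu[\Lambda]$ is linear in the finite-dimensional vector with entries $\nu(a=a')$ and $\mathbb E_\nu[\mathbb 1\{a=a'\}f(x)]$, for $a',x\in\mathcal A$. These vectors form a convex set. Sion's minimax theorem therefore gives
$$
\mathsf{OPT}_q=\sup_\nu\min_{p,m}\mathbb E_\nu[\Lambda(p,m;f,a)].
$$
It suffices to exhibit a good feasible pair $(p,m)$ for each fixed $\nu$.

**Step 3. Choosing the comparison.** Let $f_a=\mathbb E_\nu[f\mid a]$ and $\bar f=\mathbb E_\nu[f]$. Let $x^\circ$ minimize $\bar f$ over $\mathcal A$. Apply (7) to the random function
$$
h=\tfrac12\big(1+f_a-f_a(x^\circ)\big)\in\mathcal F,
$$
and let $p$ be the law of $(x,x^\circ)$ with $x\sim\rho$.

Since $\bar f(x^\circ)\le\bar f(x)$, pairing $x$ with $x^\circ$ does not increase the mean loss. This is the counterpart of moving mass toward better actions in finite partial monitoring (Lattimore and Szepesvári, 2019). The shift $f_a(x^\circ)$ cancels between the two terms on the left of (7), and $\min_{\mathcal A}h\le h(a)$. Hence
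$$
\mathbb E_\nu\Big[\sum_ep(e)\ell_f(e)-f(a)\Big]\le\sum_x\rho(x)\bar f(x)-\mathbb E_\nu[f_a(a)]\le2\sqrt\Gamma\Big(\frac1T+\varsigma\Big).
$$

**Step 4. Choosing the update.** Draw $e\sim p$ independently of $(f,a)\sim\nu$, and then draw $Z\sim P_f(\cdot\mid e)$. Let $\nu(a\mid e,z)$ be the posterior of $a$, and set
$$
m(e,z,a)=\tfrac12\,p(e)\big(q(a)+\nu(a\mid e,z)\big).
$$
This choice satisfies (4). By the inequality of arithmetic and geometric means,
$$
\mathbb E\log\frac{m(e,Z,a)}{p(e)q(a)}\ge\frac12\,\mathbb E\log\frac{\nu(a\mid e,Z)}{q(a)}\ge\frac12\,I(a;Z\mid e).
$$
The last step drops the relative entropy between the law of $a$ and $q$.

For $e=(x,x^\circ)$ we have $\Pr(Z=1\mid a,e)=\frac16+\frac23h(x)$. Pinsker's inequality thus gives $I(a;Z\mid e)\ge\frac89\varsigma^2$. Combining this with Step 3,
$$
\mathbb E_\nu[\Lambda]\le\frac{2\sqrt\Gamma}T+2\sqrt\Gamma\,\varsigma-\frac{4\varsigma^2}{9\eta}\le\frac{2\sqrt\Gamma}T+\frac94\eta\Gamma.\qquad∎
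$$

## D Deferred Proofs for Lower Bounds

### D.1 Proof of Lemma 9

Define $V(x)=-(1-\lambda)\int_0^1s^{-\lambda-1}F(sx)\,ds$. The integral converges because $F(sx)=O(s)$ and $\lambda<1$. The function $V$ is convex, $V(0)=0$, and $\nabla V=-G$. Integration by parts gives
$$
\langle x,G(x)\rangle=(1-\lambda)\int_0^1s^{-\lambda}\frac d{ds}F(sx)\,ds=(1-\lambda)F(x)-\lambda V(x).
$$

Given $\xi$, let $v_\xi(x)=V(x)-\langle\xi,x\rangle$. Consider the individual with the continuous utility
$$
U_\xi(y)=\min_{x'\in K}\{v_\xi(x')+\langle x',y\rangle\}.
$$
For $x\in K$ and any $y$, we have $U_\xi(y)-\langle x,y\rangle\le v_\xi(x)$. By convexity of $v_\xi$, equality holds at $y=-\nabla v_\xi(x)=G(x)+\xi$, which lies in $[0,1]^k$. This bundle is therefore optimal, and the surplus is $v_\xi(x)$.

Since $\mathbb E[\xi]=0$, the population has mean demand $G$ and mean surplus $V$. Its welfare is $(1-\lambda)F$. ∎

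### D.2 Proof of Lemma 10

The Hellinger affinity of two densities is the integral of the square root of their product. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence $\Xi$ and $\Xi+\epsilon$ have affinity at least $1-\pi^2\epsilon^2/8$.

Let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. At any $x$, the flip is equivalent to shifting $\Xi_0$, $\Xi_{2j-1}$, and $\Xi_{2j}$ by $48\epsilon_0$, $48\epsilon_1$, and $-48\epsilon_1$. Affinity multiplies over independent coordinates and does not decrease under a common map. So the two laws of one observation have affinity at least
$$
1-288\pi^2(\epsilon_0^2+2\epsilon_1^2)\ge1-\frac1{8T}.
$$

Fix the learner's internal randomness and integrate out $y_T,\dots,y_1$ in turn. The two laws of the history have affinity at least $(1-\frac1{8T})^T\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}\le1/2$. Consequently,
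$$
\Pr\nolimits_\sigma\big(\sigma_jd_j(x_t)\le0\big)+\Pr\nolimits_{\sigma'}\big(\sigma'_jd_j(x_t)\le0\big)\ge\tfrac12.
$$
Average over $\sigma$ and sum over $j$ and $t$. ∎

### D.3 Proof of Lemma 11

We use that every $h\in\mathbb R^k$ satisfies
$$
\|h\|^2=k\,r(h)^2+\|h^\perp\|^2,\qquad\sum_jd_j(h)^2\le2\|h^\perp\|^2.\tag{8}
$$
The function $\psi$ is twice continuously differentiable and supported on $[-1,1]$. It satisfies $0\le\psi\le1$, $|\psi'|\le2$, and $|\psi''|\le6$.

**Step 1. Curvature.** Write $\partial_h^2$ for the second derivative in direction $h$. If $|\omega(x)|>1$, then $\partial_h^2B_j(x)=0$. Otherwise,
$$
|\partial_h^2B_j|\le\Delta\Big(\frac{6r(h)^2}{\delta^2}+\frac{4|r(h)d_j(h)|}{\delta\tau}+\frac{d_j(h)^2}{\tau^2}\Big)\le\Delta\Big(\frac{8r(h)^2}{\delta^2}+\frac{3d_j(h)^2}{\tau^2}\Big).
$$
By (8), the sum over $j$ is at most $4k\Delta r(h)^2/\delta^2+\gamma\|h^\perp\|^2$.

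The square-root term of $F_\sigma$ contributes $-12k\Delta(1+\omega^2)^{-3/2}r(h)^2/\delta^2$. For $|\omega|\le1$ we have $12(1+\omega^2)^{-3/2}\ge4$. Therefore, at every point,
$$
\frac k2r(h)^2+\gamma\|h^\perp\|^2\le-\partial_h^2F_\sigma\le\Big(\frac12+\frac{16\Delta}{\delta^2}\Big)k\,r(h)^2+3\gamma\|h^\perp\|^2.
$$
The left side is at least $\gamma\|h\|^2$, and $(1-\lambda)\gamma\ge\alpha$. The right side is at most $\beta\|h\|^2$, since $16\Delta/\delta^2\le\beta/2$ and $\beta\ge1$. This proves (a).

**Step 2. Range of demand.** Formula (6) averages $\nabla F_\sigma(sx)$ against a probability density on $[0,1]$ with mean $\frac{1-\lambda}{2-\lambda}\le\frac12$. At $sx$, the term $-\frac k4(r-\frac23)^2$ has gradient $(\frac13-\frac s2r(x))\mathbf 1$. Its average has entries in $[\frac1{12},\frac13]$.

On $K$, each entry of the gradient of the remaining terms has absolute value at most
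$$
\frac{12\Delta}\delta+2\gamma+\frac\Delta\delta+\frac\Delta\tau\le\frac{13}{1000}+3\gamma<\frac1{24},
$$
where we used $\Delta/\tau=\gamma\tau/6\le\gamma$. This proves (b).

**Step 3. Cost of a wrong sign.** Let $\phi(z)=\sin z-3z^2$. This function is nonpositive for $z\le0$. It is maximized at some $z^*\in(0,1/6)$, and $\phi(z^*)\ge\phi(1/6)\ge1/13$.

By (8), $\gamma\|x^\perp\|^2\ge3\Delta\sum_j(d_j(x)/\tau)^2$. Since $0\le\psi\le1$,
$$
F_\sigma(x)-F_\sigma(\tfrac23\mathbf 1)\le\Delta\,\psi(\omega(x))\sum_j\phi\big(\sigma_jd_j(x)/\tau\big)\le\Delta\,\phi(z^*)\big(n-N_\sigma(x)\big).
$$
At $x_\sigma^*=\frac23\mathbf 1+\frac{\tau z^*}2\sum_j\sigma_ju_j\in K^\circ$, the left side equals $n\Delta\phi(z^*)$. This proves (c).

**Step 4. Effect of a flip.** Flipping $\sigma_j$ changes $G_\sigma(x)$ by $\pm2(1-\lambda)\int_0^1s^{-\lambda}\nabla B_j(sx)\,ds$. The vector $\nabla B_j$ is a combination of $\mathbf 1$ and $u_j$. The two coefficients are at most $2\Delta/(k\delta)$ and $\Delta/\tau$ in absolute value.

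The integrand vanishes unless $|s\,r(x)-\frac23|\le\delta$. This condition forces $s\ge1/2$ and $r(x)\ge1/2$. It therefore holds on a set of $s$ of length at most $4\delta$, on which $(1-\lambda)s^{-\lambda}\le(1-\lambda)2^\lambda\le1$. Multiplying these bounds proves (d). ∎

### D.4 Proof of Proposition 12

Let $y_t=G_\sigma(x_t)+\xi_t$, where
$$
G_\sigma(x)=\frac12\mathbf 1-\frac25x+\frac1{10k}\Big(\sum_j\sigma_jd_j(x)\Big)\mathbf 1.
$$
On $K$ the entries of $G_\sigma$ lie in $[0.05,0.55]$, so $y_t\in[0,1]^k$. The revenue is
$$
W_\sigma(x)=\frac k2r(x)-\frac25\|x\|^2+\frac{r(x)}{10}\sum_j\sigma_jd_j(x).
$$
By (8), the second derivative of the last term in direction $h$ has absolute value at most $\frac15\sqrt k\,|r(h)|\,\|h^\perp\|\le\frac1{10}\|h\|^2$. This gives the stated curvature bounds.

The gradient of $W_\sigma$ vanishes at
$$
x_\sigma^*=r^*\Big(\mathbf 1+\frac18\sum_j\sigma_ju_j\Big),\qquad r^*=\Big(\frac85-\frac n{20k}\Big)^{-1}\in[0.625,0.635].
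$$
This point lies in $K^\circ$, and $\sigma_jd_j(x_\sigma^*)\ge5/32$ for every $j$. Strong concavity and (8) give
$$
W_\sigma(x_\sigma^*)-W_\sigma(x)\ge0.35\,\|x-x_\sigma^*\|^2\ge N_\sigma(x)/250.
$$

Flipping one sign changes $G_\sigma(x)$ by $\epsilon_0\mathbf 1$, with $\epsilon_0^2\le1/(25k^2)\le10^{-5}/T$. By Lemma 10, some $\sigma$ satisfies $\mathsf{Reg}_T^\circ\ge nT/1000$. ∎
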